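# Perfect generation at finite cost: Langevin samplers in two or more dimensions can forget their initial condition exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed-accuracy relations for diffusion models give upper bounds on the response of the generated data to an error in the initial noise. We ask whether thermodynamic cost also bounds this response from below. For overdamped Langevin samplers in one dimension, and for linear forces in any dimension, we prove a sharp lower bound that is exponential in the time-integrated Fisher information. Our main result is that general forces in dimension $d\ge2$ obey no such bound. For any duration, any constant positive temperature and any target with finite entropy and second moment, a single time-dependent potential sends every starting point exactly to the target. Its time-integrated mean-square force is finite, and is optimal up to an absolute factor and an additive term of order $d$. At high temperature, exact generators can also bring the dissipated work arbitrarily close to the optimal transport bound. The potential we construct has infinite walls, but smooth potentials already give arbitrarily small response at bounded cost. These are existence results, not training algorithms.

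## I. INTRODUCTION

A diffusion model converts noise into data by integrating a stochastic or ordinary differential equation [1,2]. The noise supplied to it seldom has exactly the law for which the equation was designed. Ikeda, Uda, Okanohara and Ito [3] studied this mismatch using stochastic thermodynamics. For deterministic samplers they bounded the response to it from above by the dissipated work, which optimal transport minimizes. They also noted that a lower bound on the response is missing.

A lower bound would mean that robustness has a price, and there are good reasons to expect one. In the energy-speed-accuracy relation for sensory adaptation [4], the error falls exponentially with the cost. In finite-time versions of the third law, zero error requires divergent resources [5].

The familiar ways of erasing an initial condition fit this picture. The cosine and conditional optimal transport schedules use a temperature with a divergent time integral, as does the memoryless schedule of Ref. [6]. Squeezing the system to a point at fixed temperature requires a divergent mean-square force. We therefore ask:

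*Can a Markovian Langevin sampler at fixed temperature produce its target exactly, from every initial condition, in finite time and with finite mean-square force?*

For Gaussian input, we show that the answer is no in one dimension and for linear forces, and we find the sharp trade-off. For general, possibly singular, forces in dimension $d\ge2$, the answer is yes.

Our construction diverts a small fraction of the particles into countably many thin channels. The populations of these channels determine everything that the remaining particles remember about the initial condition. The diverted particles are then redistributed and released so as to cancel that memory exactly. The first step adapts the Lebeau–Robbiano iteration from the control theory of the heat equation [7]. The second lets every incoming channel cross every outgoing one, and this needs two dimensions.

Section II defines the costs and the response. Section III states and proves the results. Section IV treats smooth forces and compares our results with earlier work.

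## II. DIFFUSION MODELS AND STOCHASTIC THERMODYNAMICS

### A. Langevin generators

We let time run in the direction of generation and consider

$$dX_t=f_t(X_t)\,dt+\sqrt{2T}\,dB_t,\qquad X_t\in\mathbb R^d,\quad 0\le t\le\tau, \tag{1}$$

with a Borel force $f$ and a constant temperature $T>0$. The *cost* of a weak solution is

$$\mathcal C=\frac1{4T}\,\mathbb E\int_0^\tau|f_t(X_t)|^2dt .$$

We write $\mathcal C_x$ when $X_0=x$. Otherwise the input is the standard Gaussian $\gamma$.

By Girsanov's theorem [8,9], a solution of finite cost is unique in law. Its Kullback–Leibler divergence from the solution with a Lipschitz force $f'$ and the same input is $(4T)^{-1}\mathbb E\int|f-f'|^2dt$. Taking $f'=0$, we see that any force that takes $x$ to a law $q$ satisfies

$$\mathcal C_x\ge D_{\rm KL}\big(q\,\|\,\mathcal N(x,2T\tau I)\big). \tag{2}$$

The right-hand side is finite exactly when $q$ has finite differential entropy and finite second moment. We call such a target *admissible*.

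### B. Entropy production and activity

Suppose that the input is $\gamma$ and $\mathcal C<\infty$. Let $\rho_t$ be the density of $X_t$, and put $v_t=f_t-T\nabla\ln\rho_t$. The entropy production $\Sigma$ and the *activity* $\mathcal A$ are

$$\Sigma=\frac1T\int_0^\tau\mathbb E|v_t|^2dt,\qquad \mathcal A=T\int_0^\tau\mathbb E|\nabla\ln\rho_t|^2dt .$$

Let $\Delta S$ be the change of differential entropy from time $0$ to time $\tau$. It is known [8,10] that these three quantities are finite and that

$$\int_0^\tau\mathbb E[f_t\cdot\nabla\ln\rho_t]\,dt=\mathcal A-\Delta S,\qquad 4\mathcal C=\Sigma+\mathcal A-2\Delta S. \tag{3}$$

The dissipated work used in Ref. [3] is $T\Sigma$. If the output is $q$, it obeys the speed limit [11]

$$T\Sigma\ge\mathcal W_2(\gamma,q)^2/\tau, \tag{4}$$

where $\mathcal W_p$ is the $p$-Wasserstein distance.

### C. Response to the initial condition

Let $q$ be the output for the input $\gamma$, and let $p$ be the output for another input $\mu$. As in Ref. [3], we measure the perturbation by $D_0=\chi^2(\mu\|\gamma)$. We define the worst-case response

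$$\mathcal R=\sup_{0<D_0<\infty}\frac{\mathcal W_1(p,q)^2}{D_0}.$$

The numerator is the final error itself, whereas Ref. [3] uses the change of this error during generation.

A force is a *perfect generator* of $q$ if, for every $x\in\mathbb R^d$, Eq. (1) has a solution with $X_0=x$, $\mathcal C_x<\infty$ and $X_\tau\sim q$. Its output is independent of its input, so $\mathcal R=0$.

We call a force *conservative* if $f_t=-\nabla U_t$ for all $t$ outside a closed countable set, where $U_t$ is smooth on an open set that almost surely contains $X_t$. The potential may be infinite outside that set.

## III. MAIN RESULT

### A. Perfect generation at finite cost

Throughout, $C$, $c$ and $\theta_0$ denote positive absolute constants. The values of $C$ and $c$ may change from line to line.

**Theorem 1.** *Let $d\ge2$ and $T,\tau>0$. Every admissible target $q$ has a conservative perfect generator such that*

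$$\mathcal C_x\le C\Big[D_{\rm KL}\big(q\,\|\,\mathcal N(x,2T\tau I)\big)+d\Big]\qquad\text{for all }x\in\mathbb R^d. \tag{5}$$

*In particular, $\mathcal R=0$, while $\mathcal C$, $\Sigma$ and $\mathcal A$ are finite for Gaussian input.*

By Eq. (2), admissibility is necessary. Moreover, one force serves all starting points, at a cost comparable (up to the term $d$) to that of the best force designed for a known starting point.

The second theorem concerns the Ornstein–Uhlenbeck (OU) process, the standard forward process of diffusion models. A correction that does not depend on the data makes it reach equilibrium exactly.

**Theorem 2.** *Let $d\ge2$, $T=1$ and $\tau=\theta\ge\theta_0$. There is a conservative perfect generator $f_t(x)=-x+b_t(x)$ of $\gamma$ such that, for the input $\gamma$,*

$$\Sigma\le\mathbb E\int_0^\theta|b_t(X_t)|^2dt\le Cd\,e^{-c\theta}. \tag{6}$$

The exponential order cannot be improved. The two endpoints of the stationary OU process have correlation $e^{-\theta}$, and comparing endpoint laws gives $\mathbb E\int|b_t|^2dt\ge2d\,e^{-2\theta}$.

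### B. Proofs of the main result

Let $\mathbb Q_x$ be the law of $dX=-X\,dt+\sqrt2\,dB$ on $[0,\theta]$ started at $x$. Write $\mathbb E_x$ for its expectation and $\mathbb Q=\int\mathbb Q_x\gamma(dx)$. Let $\bar y$ be the vector $y$ with its first and last coordinates exchanged. We first reweight the OU paths so that their endpoints become independent.

**Proposition 3.** *Let $d\in\{2,3\}$ and $\theta\ge\theta_0$. There are a length $L$ with $c\theta\le L^2\le\theta$, sets $O_t$, and a function $\phi\ge0$ such that the weight*

$$\Omega=\phi(X_{\theta/2})\,\mathbf 1\{X_t\in O_t\text{ for all }t\in[1,\theta-1]\}$$

*has the following properties. Put $\alpha(x)=\mathbb E_x\Omega$ and $Z=\int\alpha\,d\gamma$, and let $\psi\ge0$ be any Borel function.*

*(a) $0<\alpha<\infty$, and $\mathbb E_x[\Omega\,\psi(X_\theta)]=Z^{-1}\alpha(x)\int\psi(y)\alpha(\bar y)\gamma(dy)$.*

*(b) $\mathbb E_x[\Omega\ln_+\!\Omega\;\psi(X_\theta)]\le Ce^{-c\theta}\,\mathbb E_x[\Omega\,\psi(X_\theta)]$, and $\ln Z\le Ce^{-c\theta}$.*

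*(c) $\Omega=1$ on the event $\mathcal M=\{|X_t|\le L/4\text{ for all }t\in[1,\theta-1]\}$.*

Steps 1–4 prove the proposition, and Step 5 deduces the theorems. We use three standard estimates for $d\le3$.

- **(E1)** For $\theta\ge1$, $\mathbb Q_x(\sup_{t\le\theta}|X_t|>|x|+u)\le C\theta e^{-cu^2}$.
- **(E2)** The Dirichlet heat kernel of an interval of length $l$, between points at distance at least $l/8$ from its ends, is at least $cl^{-1}\exp[-C(t/l^2+l^2/t)]$.
- **(E3)** Let $L\ge1$. On paths of duration $t$ confined to $|X|\le CL$, the density of the OU law with respect to the force-free law is at least $e^{-CL^2(1+t)}$. In the same region, the unit-time OU kernel with respect to $\gamma$ is at most $e^{CL^2}$.

The two parts of (E3) follow from the formulas of Girsanov and Mehler, respectively.

#### 1. The channels

Let $\Lambda$ be a large absolute constant, and put

$$K=\lfloor\theta/\Lambda\rfloor,\qquad L=\sqrt{K/\Lambda},\qquad N_n=4^nK,\qquad K_n=8^nK\qquad(n\ge0).$$

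We choose $\Lambda$ first and then take $\theta_0$, and hence $K$, sufficiently large. The constants $C,c$ in the estimates of Steps 2–4 do not depend on $\Lambda$.

Let $t_1=1+\ln2$. We describe the sets $O_t$ in the coordinates

$$Y=e^{t-1}X_t/L\quad(1\le t\le t_1),\qquad Y=2X_t/L\quad(t_1\le t\le\theta/2).$$

In the first interval we use the clock $s=(e^{2(t-1)}-1)/2\in[0,3/2]$. Then $Y$ is a Brownian motion with generator $L^{-2}\Delta$. The symbol $\gamma$ denotes the stationary law in whichever coordinates are in use.

For $n\ge0$ define

$$s_n=\tfrac32\,2^{-n},\qquad \ell_n=2-2^{-n},\qquad Q_n=(-3,3)^{d-1}\times(-3,\ell_n).$$

For $n\ge1$, divide $(\ell_{n-1},\ell_{n-1}+2^{-n-1})$ into $N_n^d$ consecutive slots of length $\delta_n=2^{-n-1}N_n^{-d}$. An *index of level $n$* is a pair $i=(n,k)$ with $k\in\{0,\dots,N_n-1\}^d$. Let $m_i$ be the midpoint of slot number $\sum_jk_jN_n^{j-1}$. We attach four objects to $i$:

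- the *node* $y_i=(k_1/N_n,\dots,k_{d-1}/N_n,m_i)$;
- the *pinhole*, a ball about $y_i$ whose radius $r_n\le\delta_n/16$ is fixed in Step 3;
- the *row* $(-3,3)^{d-1}\times(m_i-\delta_n/4,\,m_i+\delta_n/4)$;
- the interval $J_i=[m_i-\delta_n/8,\,m_i+\delta_n/8]$.

We add an index $0$ of level $0$, with row $Q_0$ and $J_0=[-\frac12,\frac12]$. The *core* of row $i$ is $[-2,2]^{d-1}\times J_i$.

Up to time $\theta/2$, the allowed sets $O_t$ are as follows.

| Time | Allowed set |
|---|---|
| $s=0$ | the cube $[-\frac12,\frac12]^d$ |
| $s_n<s<s_{n-1}$ | $Q_n$ and the rows of levels $>n$ |
| $s=s_{n-1}$ | $Q_{n-1}$, the pinholes of level $n$, and the rows of levels $>n$ |
| $t_1<t\le\theta/2$ | all rows, including row $0$ |

For $t>\theta/2$ we put $O_t=\{\bar x:x\in O_{\theta-t}\}$, so that the rows become columns.

At each time the listed sets have disjoint closures. An allowed path that is in a row of level $n\ge1$ at time $\theta/2$ has therefore stayed in the boxes $Q_m$ until $s_{n-1}$. It passed through the pinhole of that row at $s_{n-1}$ and then remained in the row.

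#### 2. The values at the nodes determine the density

Start $Y$ at $\xi\in[-\frac12,\frac12]^d$. For $n\ge1$, let $u_n$ be the Lebesgue density at time $s_{n-1}$ of the paths that have stayed in the boxes before that time. Then $\|u_n\|_1\le1$ and

$$u_n(y)=\int p_n(y,y')\,u_{n+1}(y')\,dy', \tag{7}$$

where $p_n$ is the Dirichlet heat kernel of $Q_n$ at time $\sigma_n=s_n/L^2$, extended by zero. We have $\sigma_n\ge1/N_n$ and $N_n^2\sigma_n\ge\Lambda K_n$. The sine expansion of $p_n$ gives

$$p_n+|\nabla_yp_n|\le CN_n^2\quad\text{on }Q_n\times Q_n. \tag{8}$$

For $i$ of level $n\ge1$, put

$$a_i(\xi)=u_n(y_i)\in[0,CN_n^2],\qquad w_i=e^{-K_n}.$$

Set $w_0=1$. For large $K$ we have $\sum_iw_i\le2$.

**Lemma 4.** *There are functions $\psi_{n,i}$, independent of $\xi$, such that*

$$u_n=\sum_{i\ne0}a_i(\xi)\,\psi_{n,i},\qquad\|\psi_{n,i}\|_1\le e^{CK_n}w_i .$$

*Proof.* Call a Dirichlet eigenfunction of $Q_n$ *low* if all its mode numbers are at most $N_n$. Appendix A constructs an interpolation operator $\mathcal I_nu=\sum_iu(y_i)\lambda_i$, with the sum over indices of level $n$. It reproduces the low modes, and $\sum_i\|\lambda_i\|_\infty\le e^{CK_n}$.

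The other modes contribute at most $CN_n^2e^{-cN_n^2\sigma_n}$ to $p_n$ in the uniform norm. Hence $\mathcal E_n=(1-\mathcal I_n)p_n$ satisfies

$$\|\mathcal E_n\|_{L^1\to L^1}\le e^{(C-c\Lambda)K_n},$$

which is less than $1/2$ for large $\Lambda$.

Equation (7) reads $u_n=\mathcal I_nu_n+\mathcal E_nu_{n+1}$. We iterate this identity. Since $\|u_m\|_1\le1$, the remainder tends to zero, and

$$u_n=\sum_{m\ge n}\mathcal E_n\cdots\mathcal E_{m-1}\,\mathcal I_mu_m .$$

For $i$ of level $m\ge n$, set $\psi_{n,i}=\mathcal E_n\cdots\mathcal E_{m-1}\lambda_i$. For lower levels, set $\psi_{n,i}=0$. The required bound is immediate if $m=n$. If $m>n$, then $K_m=8K_{m-1}$ gives, for large $\Lambda$,

$$\|\psi_{n,i}\|_1\le e^{(C-c\Lambda)K_{m-1}+CK_m}\le e^{-K_m}=w_i.\qquad\square$$

#### 3. Each row carries one number, up to a controlled error

Let $A(\xi,z)$ be the density with respect to $\gamma$, at time $\theta/2$, of the allowed paths started at $\xi$ at time $1$.

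**Lemma 5.** *The radii $r_n$ can be chosen so that the following holds with a bounded function $a_0\ge e^{-K}$. If $z$ lies in the core of a row $i$ of level $n\ge0$, then*

$$A(\xi,z)=\kappa(z)\Big[a_i(\xi)+\sum_ke_k(z)a_k(\xi)\Big],\qquad|e_k(z)|\le\frac{w_k}{20}. \tag{9}$$

*The functions $\kappa$ and $e_k$ are measurable and independent of $\xi$. On this core, $\kappa$ is bounded and $\kappa\ge\exp(-N_n^8)$.*

*Proof for $n\ge1$.* Let $k_i(y,z)$ be the transition density from time $s_{n-1}$ to time $\theta/2$, killed outside row $i$. Then

$$A(\xi,z)=\int_{\rm pinhole}u_n(y)k_i(y,z)\,dy .$$

Put $\kappa(z)=\int_{\rm pinhole}k_i(y,z)\,dy$. For $y$ in the pinhole, Eq. (7) and Lemma 4 give

$$u_n(y)-a_i=\sum_ka_k\int[p_n(y,y')-p_n(y_i,y')]\,\psi_{n+1,k}(y')\,dy' .$$

By Eq. (8), the coefficient of $a_k$ has modulus at most $CN_n^2r_ne^{CK_{n+1}}w_k$. Take $r_n=e^{-C'K_n}$ with a sufficiently large absolute constant $C'$. Then this bound is at most $w_k/20$, and $r_n\le\delta_n/16$. Averaging over $y$ with weight $k_i(y,z)/\kappa(z)$ proves Eq. (9).

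A path starting in the pinhole stays within $\delta_n/16$ of its starting point until $t_1$ with probability at least $\exp(-C\delta_n^{-2})$. It then lies in the core. Applying (E2) and (E3) on $[t_1,\theta/2]$, we obtain

$$-\ln\kappa(z)\le C\big(K_n+\theta\delta_n^{-2}+\theta L^2\big)\le C\Lambda N_n^7\le N_n^8 .$$

*Proof for $n=0$.* Let $p(y,z)$ be the kernel with respect to $\gamma$ of the OU process killed outside $Q_0$, at time $t=\theta/2-t_1$. Separate the ground-state term by writing

$$p(y,z)=\varphi(y)\varphi(z)+r(y,z),\qquad\varphi>0\text{ on }Q_0.$$

By the min–max principle, every other Dirichlet eigenvalue is at least $1$, the spectral gap on $\mathbb R^d$. The eigenfunction expansion, the Cauchy–Schwarz inequality and (E3) give

$$\varphi\le e^{CL^2},\qquad|r|\le e^{-t+CL^2}.$$

For $z$ in the core we have $p(z,z)\ge e^{-CL^2}$. To see this, let the path move to $\{|X|\le1\}$ in unit time, remain in the core for time $t-2$, and return to $z$ in unit time. The first and last parts are bounded below by (E2) and (E3). The middle part has probability at least $1/2$ by (E1). Since $t\ge\Lambda K/2-2$, it follows that $\varphi\ge e^{-CL^2}$ on the core.

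Set $\kappa=\varphi$ and $a_0=\int_{Q_0}u_1\varphi\,dy$. By (E2), $a_0\ge e^{-CL^2}\ge e^{-K}$. Since $A(\xi,z)=\int_{Q_0}u_1(y)p(y,z)\,dy$, Lemma 4 gives Eq. (9) with

$$|e_k(z)|=\Big|\int_{Q_0}\psi_{1,k}(y)\frac{r(y,z)}{\varphi(z)}\,dy\Big|\le e^{CK-t+CL^2}w_k\le\frac{w_k}{20}$$

for large $\Lambda$. $\square$

#### 4. Exact cancellation at the crossings

Define the disjoint cells

$$B_{ij}=J_j\times[-\tfrac12,\tfrac12]^{d-2}\times J_i .$$

If $z\in B_{ij}$, then $z$ lies in the core of row $i$ and $\bar z$ lies in the core of row $j$. Let $\kappa_{ij}$ be the mass of the measure $\kappa(z)\kappa(\bar z)\gamma(dz)$ on $B_{ij}$. Let $\langle\cdot\rangle_{ij}$ denote the average under this measure after normalization. We seek $\phi$ in the form

$$\phi=\frac{\kappa_{00}}{g_{00}}\sum_{i,j}\frac{g_{ij}}{\kappa_{ij}}\mathbf 1_{B_{ij}},\qquad g_{ij}>0. \tag{10}$$

The stationary OU process is reversible and invariant under $x\mapsto\bar x$. Therefore, under the measure $\Omega\,\mathbb Q$, the pair $(\xi,\zeta)=(X_1/L,X_{\theta-1}/L)$ is supported on the product of the two cubes. There its density with respect to $\gamma\otimes\gamma$ is

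$$G(\xi,\zeta)=\int A(\xi,z)\,\phi(z)\,A(\bar\zeta,\bar z)\,\gamma(dz).$$

Substituting Eqs. (9) and (10), we find

$$G(\xi,\zeta)=\frac{\kappa_{00}}{g_{00}}\sum_{k,l}(g+\mathcal Kg)_{kl}\,a_k(\xi)\,a_l(\bar\zeta),$$

where $\mathcal K$ is the linear operator

$$(\mathcal Kg)_{kl}=\sum_ig_{il}\langle e_k(z)\rangle_{il}+\sum_jg_{kj}\langle e_l(\bar z)\rangle_{kj}+\sum_{i,j}g_{ij}\langle e_k(z)e_l(\bar z)\rangle_{ij}.$$

Use the norm $\|g\|=\sup_{i,j}|g_{ij}|/(w_iw_j)$. When it is finite, all these sums converge absolutely, because $\sum_kw_k\sup a_k<\infty$. Moreover,

$$\|\mathcal K\|\le\tfrac2{20}+\tfrac2{20}+\tfrac4{400}<\tfrac14 .$$

The Neumann series therefore solves $(g+\mathcal Kg)_{kl}=w_kw_l$, and the solution satisfies

$$\tfrac12w_iw_j\le g_{ij}\le\tfrac32w_iw_j .$$

In particular, every $g_{ij}$ is positive. With $a=\sum_kw_ka_k$, we obtain the exact factorization

$$G(\xi,\zeta)=\frac{\kappa_{00}}{g_{00}}\,a(\xi)\,a(\bar\zeta). \tag{11}$$

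The unweighted evolution on $[0,1]$ and $[\theta-1,\theta]$ acts on the two factors separately. This proves (a). On $\mathcal M$ the path stays in the boxes and passes through $B_{00}$, where $\phi=1$. This proves (c).

For (b), write $N_{(i)}=N_n$ when $i$ has level $n$. Lemma 5 and the size of the cells give $\kappa_{ij}\ge\exp(-2N_{(i)}^8-2N_{(j)}^8)$. Also $\kappa_{00}\le e^{CL^2}$. Hence

$$\ln\phi\le3\big(N_{(i)}^8+N_{(j)}^8\big)\quad\text{on }B_{ij}.$$

By Eqs. (9) and (11), the cell $B_{ij}$ contributes at most a fraction $\frac32\pi_i\pi_j$ of $G(\xi,\zeta)$, where $\pi_i=w_i\sup(a_i/a+1/20)$. Since $a\ge a_0\ge e^{-K}$, we have $\pi_0\le2$ and $\pi_i\le CN_n^2e^{K-K_n}$ at level $n\ge1$. There are $N_n^d$ indices of level $n$, so for large $K$,

$$\sum_{(i,j)\ne(0,0)}\tfrac32\,\pi_i\pi_j\cdot3\big(N_{(i)}^8+N_{(j)}^8\big)\le e^{-K}.$$

Thus, under $\Omega\,\mathbb Q$ conditioned on any pair $(\xi,\zeta)$, the mean of $\ln_+\Omega$ and the probability of missing $B_{00}$ are both at most $e^{-K}$. The first bound gives the first part of (b). The second gives $(1-e^{-K})Z\le1$. Proposition 3 follows. $\square$

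#### 5. From the weight to a force

For general $d\ge2$, split the coordinates into blocks of size $2$ or $3$ and multiply the weights of the blocks. Property (a) is preserved, with the bar acting in each block. The bounds in (b) acquire a factor $d$.

Let $\mathcal M$ now be the intersection of the events in (c). Then

$$-\ln\alpha(x)\le-\ln\mathbb Q_x(\mathcal M)\le\varepsilon(x):=Cde^{-c\theta}+C\sum_{\text{blocks }x'}|x'|^2\,\mathbf 1\{|x'|>L/8\}.$$

For a block with $|x'|\le L/8$, this follows from (E1). For any other block, first require the path to lie in the unit ball at time $1$, and then use (E1).

Given an admissible $q$, define

$$\mathbb P_x=\frac{\Omega\,F(X_\theta)}{\alpha(x)}\,\mathbb Q_x,\qquad F(y)=\frac{Z\,q(y)}{\gamma(y)\,\alpha(\bar y)} .$$

By (a), this is a probability law under which $X_\theta\sim q$, for every $x$. By (b),

$$H_x:=D_{\rm KL}(\mathbb P_x\|\mathbb Q_x)\le D_{\rm KL}(q\|\gamma)+Cde^{-c\theta}+\varepsilon(x)+\int\varepsilon\,dq<\infty. \tag{12}$$

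We next identify $\mathbb P_x$ as a Doob transform. Let $h_t(z)$ be the OU expectation, given $X_t=z$, of the factors of $\Omega F(X_\theta)$ that concern times after $t$. It does not depend on $x$. Put $O_t=\mathbb R^d$ outside $[1,\theta-1]$.

The switching times of the construction, together with $0$ and $\theta$, form a closed countable set. Between them, the allowed region is open in space-time. Allowed paths reach each of its points with positive density, so $h_t$ is finite almost everywhere there. Each point also has allowed continuations of positive weight, so $h_t>0$.

Truncating $\phi$ and $F$ exhibits $h$ as an increasing limit of solutions of the backward Kolmogorov equation. The parabolic Harnack inequality then shows that $h$ is a smooth solution in the allowed region.

The density martingale of $\mathbb P_x$ is $h_t(X_t)/\alpha(x)$ multiplied by the factors that concern times up to $t$. Itô's formula and Girsanov's theorem under finite entropy [9] show that $\mathbb P_x$ solves Eq. (1) with $T=1$ and

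$$f_t(z)=-z+b_t(z),\qquad b_t=2\nabla\ln h_t,\qquad \mathbb E_{\mathbb P_x}\int_0^\theta|b_t|^2dt=4H_x .$$

This force is conservative and independent of $x$.

We use the entropy inequality $\mathbb E_{\mathbb P}\Phi\le D_{\rm KL}(\mathbb P\|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^\Phi$. With $\Phi=|X_t|^2/4$, it gives $\mathbb E_{\mathbb P_x}|X_t|^2\le C(d+|x|^2+H_x)$. Consequently,

$$\mathcal C_x\le C\theta\,(d+|x|^2+H_x)<\infty. \tag{13}$$

*Proof of Theorem 1.* Both sides of Eq. (5) are invariant under translations and changes of the units of length and time. We may therefore assume that $T=1$, $\tau=\theta_0$ and $q$ is centered. Then

$$D_{\rm KL}\big(q\|\mathcal N(x,2\theta_0I)\big)=D+\frac{|x|^2}{4\theta_0},\qquad D:=D_{\rm KL}\big(q\|\mathcal N(0,2\theta_0I)\big).$$

The entropy inequality bounds the second moment of $q$ by $C(D+d)$. Hence $D_{\rm KL}(q\|\gamma)\le C(D+d)$ as well. Since $\varepsilon(x)\le C(d+|x|^2)$, Eqs. (12) and (13) give Eq. (5). Integrating against $\gamma$ gives $\mathcal C<\infty$, so $\Sigma$ and $\mathcal A$ are finite by Sec. II B. $\square$

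*Proof of Theorem 2.* Take $q=\gamma$. Since $L^2\ge c\theta$, we have $\int\varepsilon\,d\gamma\le Cde^{-c\theta}$. Integrating Eq. (12) against $\gamma$ proves the second inequality in Eq. (6).

For the first, write $b_t=v_t+(X_t+\nabla\ln\rho_t)$. The input and output laws agree, so Eq. (3) and Itô's formula give

$$\int_0^\theta\mathbb E[v_t\cdot(X_t+\nabla\ln\rho_t)]\,dt=\tfrac12\mathbb E\big[|X_\theta|^2-|X_0|^2\big]-\Delta S=0 .$$

The two terms of $b_t$ are thus orthogonal, and $\Sigma\le\mathbb E\int|b_t|^2dt$. $\square$

### C. Optimality of the dissipated work

At high temperature, perfect robustness adds almost nothing to the least dissipated work in Eq. (4).

**Corollary 6.** *Let $d\ge2$, let $q$ be admissible, and let $\delta>0$. If $T\tau$ is sufficiently large, depending on $q$, $d$ and $\delta$, there is a perfect generator of $q$ with $\mathcal C<\infty$ and*

$$\frac{\mathcal W_2(\gamma,q)^2}{\tau}\le T\Sigma\le\frac{\mathcal W_2(\gamma,q)^2+\delta}{\tau}.$$

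*Proof.* Fix a small $\epsilon>0$, and join $\gamma$ to $q$ by three curves:

1. the heat flow from $\gamma$, for time $\epsilon$;
2. the $\mathcal W_2$ geodesic from $\gamma$ to $q$, convolved with $\mathcal N(0,2\epsilon I)$, for time $1$;
3. the reversed heat flow ending at $q$, for time $\epsilon$.

Along the first and third curves, the action $\int\mathbb E|v_t|^2dt$ and the integrated Fisher information both equal the entropy gained under the heat flow. This tends to zero with $\epsilon$, because both endpoints are admissible. Along the second curve, the action is at most $\mathcal W_2(\gamma,q)^2$ by Jensen's inequality, and the Fisher information is at most $d/(2\epsilon)$.

Add an initial interval of length $\epsilon$, and rescale the total duration $1+3\epsilon$ to $\tau$. In the initial interval, use Theorem 2 with time measured in units of $1/T$. Afterwards the state has law $\gamma$, whatever the starting point.

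On the three curves use the force $v_t+T\nabla\ln\rho_t$. It is square integrable against $\rho_t\,dx\,dt$, and $\rho_t$ solves the corresponding Fokker–Planck equation. The superposition principle [12] states that a weakly continuous probability solution with integrable drift is the marginal flow of a weak solution of Eq. (1). We thus obtain a perfect generator of finite cost, with

$$\tau T\Sigma\le(1+3\epsilon)\big[\mathcal W_2(\gamma,q)^2+o_\epsilon(1)\big]+Cd\,T\tau\,e^{-c\epsilon T\tau}.$$

Choose $\epsilon$ small and then $T\tau$ large. The lower bound is Eq. (4). $\square$

### D. The sharp trade-off in one dimension and for linear forces

**Theorem 7.** *Suppose that $\mathcal C<\infty$ for Gaussian input, and that either $d=1$ or $f_t(x)=\mathsf A_tx+\mathsf b_t$. Then*

$$\mathcal R\ge\exp\Big[-\frac2d\,(\mathcal A-\Delta S)\Big]>0. \tag{14}$$

*Equality holds for linear forces in which $\mathsf A_t$ is a multiple of the identity.*

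In one dimension the force may be as singular as those constructed above. The assumption $d\ge2$ in Theorem 1 is therefore necessary.

*Proof.* Take $\mu=\mathcal N(\epsilon e,I)$ with $|e|=1$. As $\epsilon\to0$, we have $(d\mu/d\gamma-1)/\epsilon\to e\cdot x$ in $L^2(\gamma)$. Since $\mathcal W_1$ dominates the distance between means,

$$\mathcal R\ge\big|\mathbb E[(e\cdot X_0)X_\tau]\big|^2. \tag{15}$$

For a linear force, $X_\tau$ equals $\mathsf JX_0$ plus independent noise, where $\mathsf J$ is the fundamental matrix of $\mathsf A_t$. Equation (3) gives

$$\ln\det\mathsf J=\int_0^\tau\operatorname{tr}\mathsf A_t\,dt=\Delta S-\mathcal A .$$

Equation (14) follows from Eq. (15) and $\|\mathsf J\|\ge(\det\mathsf J)^{1/d}$. If $\mathsf J=mI$, then $\mathcal W_1(p,q)\le m\mathcal W_1(\mu,\gamma)\le m\sqrt{D_0}$, by Kantorovich duality and the Gaussian Poincaré inequality. This proves the equality case.

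Now let $d=1$, and let $\mathbb P$ be the path law. Choose smooth, compactly supported forces $f^k$ converging to $f$ in $L^2(\rho_t\,dx\,dt)$. Their path laws $\mathbb P^k$, with input $\gamma$, satisfy $D_{\rm KL}(\mathbb P\|\mathbb P^k)\to0$.

For the force $f^k$ and fixed noise, $\partial X_\tau/\partial X_0=\exp\int\partial_xf^k_t(X_t)\,dt$. Put $g(x)=M\arctan(x/M)$. Gaussian integration by parts and the entropy inequality give

$$\begin{aligned}\mathbb E_{\mathbb P^k}[X_0\,g(X_\tau)]&=\mathbb E_{\mathbb P^k}\Big[g'(X_\tau)\,e^{\int\partial_xf_t^k(X_t)dt}\Big]\\&\ge\exp\Big\{\mathbb E_{\mathbb P}\ln g'(X_\tau)-\int_0^\tau\mathbb E_{\mathbb P}[f^k_t\,\partial_x\ln\rho_t]\,dt-D_{\rm KL}(\mathbb P\|\mathbb P^k)\Big\}.\end{aligned}$$

Let $k\to\infty$. The left-hand side converges by Pinsker's inequality, because $g$ is bounded and the law of $X_0$ is fixed. The time integral tends to $\mathcal A-\Delta S$ by Eq. (3).

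Finally let $M\to\infty$, using $\ln g'(x)\ge-x^2/M^2$. We obtain $\mathbb E[X_0X_\tau]\ge e^{\Delta S-\mathcal A}$, and Eq. (15) completes the proof. $\square$

## IV. DISCUSSIONS

### A. Smooth forces

Our potential has infinite walls and infinitely many switching times. Some singularity is to be expected, since backward uniqueness [13] makes the evolution injective for bounded forces. Restricting to smooth forces does not, however, restore a trade-off with the cost.

**Corollary 8.** *Let $d\ge2$, $T=1$ and $\tau=\theta_0$. There is a sequence of conservative forces, each smooth and globally Lipschitz in space and piecewise smooth in time, such that $\mathcal C\le Cd$ and $\mathcal R\to0$.*

The proof is in Appendix B. The Lipschitz constants are not claimed to stay bounded along the sequence.

### B. Comparison with earlier results

Optimal transport protocols [11] and engineered equilibration [14] reach a target exactly from one prescribed input. The energy-speed-accuracy bound of Klinger and Rotskoff [15] also concerns a prescribed input. Theorem 1 handles all inputs with one force.

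Brešar and Mijatović [16] proved that the OU process is hard to beat within a class of ergodic forward diffusions with at most linear drift. Our forces lie outside that class. The linear case of Theorem 7 is a finite-time form of the trace obstruction used by Lelièvre, Nier and Pavliotis [17].

Several results for parabolic equations are related to Theorem 1. Miller [18] made one solution vanish in finite time by using rough diffusion coefficients. Rowan [19] obtained superexponential decay of particular solutions under bounded incompressible stirring. Coron and Nguyen [20] made all solutions of a one-dimensional heat equation vanish in finite time by a feedback that reads the solution itself. Here the diffusion coefficient is constant, and the force has no access to the density or to the history of the particle.

Auxiliary states are known to help in implementing stochastic maps with master equations [21]. Our channels play a similar role inside the original state space.

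### C. Future studies

Corollary 8 shows that a general lower bound on the response in $d\ge2$ must involve a resource other than the cost $\mathcal C$. Spatial resolution and the number of switching times are natural candidates.

We have not determined the best exponent in Theorem 2. We also do not know whether a perfect generator can be smooth on all of $(0,\tau)\times\mathbb R^d$, or whether a few channels give a useful gain in trained models.

## APPENDIX A: THE INTERPOLATION OPERATOR

A sine polynomial $\sum_{j\le N}c_j\sin j\vartheta$ equals $\sin\vartheta$ times a polynomial of degree less than $N$ in $\cos\vartheta$. It is therefore reproduced from its values at distinct points $\vartheta_1,\dots,\vartheta_N\in(0,\pi)$ by the functions

$$\lambda_k(\vartheta)=\frac{\sin\vartheta}{\sin\vartheta_k}\prod_{l\ne k}\frac{\cos\vartheta-\cos\vartheta_l}{\cos\vartheta_k-\cos\vartheta_l}.$$

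Suppose that $\vartheta_k\in[\beta,\pi-\beta]$ and $|\vartheta_k-\vartheta_l|\ge\beta|k-l|/N$. Then $|\cos\vartheta_k-\cos\vartheta_l|\ge\beta\sin\beta\,|k-l|/N$. Since $(k-1)!\,(N-k)!\ge2^{1-N}(N-1)!$, we obtain

$$|\lambda_k|\le\frac{[2N/(\beta\sin\beta)]^{N-1}}{\sin\beta\,(k-1)!\,(N-k)!}\le(C/\beta^2)^N .$$

Map each side of $Q_n$ affinely onto $(0,\pi)$, and take $N=N_n$. In each of the first $d-1$ directions the nodes have spacing $1/N$. For fixed $k_1,\dots,k_{d-1}$, the $N$ heights $m_i$ have spacing $2^{-n-1}/N$ and lie at least $2^{-n-1}$ below $\ell_n$. Thus $\beta=c2^{-n}$ works in every direction.

Interpolate first in the $d-1$ horizontal variables, and then vertically above each horizontal node. This reproduces every low mode. Each resulting function $\lambda_i$ is a product of $d$ one-dimensional functions, and we extend it by zero outside $Q_n$. Therefore

$$\sum_i\|\lambda_i\|_\infty\le N_n^d\,(C4^n)^{dN_n}\le e^{CnN_n}\le e^{CK_n}.$$

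## APPENDIX B: PROOF OF COROLLARY 8

Let $d\in\{2,3\}$. For a weight $V\ge\mathbf 1_{\mathcal M}$, put $\mathbb P_x^V=V\mathbb Q_x/\mathbb E_xV$ and $H_x^V=D_{\rm KL}(\mathbb P^V_x\|\mathbb Q_x)$. Let $p_x^V$ be the law of $X_\theta$ under $\mathbb P_x^V$. By Proposition 3(a), $p^\Omega_x=q_*$ does not depend on $x$. Kantorovich duality and the Cauchy–Schwarz inequality give

$$\mathcal R\le\mathcal D(V):=\int\mathcal W_1(p_x^V,q_*)^2\,\gamma(dx).$$

The second moment of $p_x^V$ is at most $C(1+|x|^2+H_x^V)$.

First take $V=\min(\Omega,M)$ with $M\ge1$. This reweights $\mathbb P^\Omega_x$ by a nonincreasing function of $\Omega$, so it does not increase the mean of $\ln_+\Omega$. Thus $H^V_x\le C+\varepsilon(x)$, uniformly in $M$. As $M\to\infty$, $p_x^V\to q_*$ in total variation. The moment bound and dominated convergence give $\mathcal D(V)\to0$.

Now fix $M$. Distinct components of the allowed sets are separated by gaps, and an OU path almost surely does not touch a wall without crossing it. The confinement event is therefore determined, up to a null set, by countably many times.

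It follows that $V$ is a limit in $\mathbb Q$-probability of finite products $V_k=\prod_j\phi_{k,j}(X_{t_{k,j}})$. We can choose the factors smooth, positive and constant outside a compact set, with $\mathbf 1_{\mathcal M}\le V_k\le M$. Then $H_x^{V_k}\le\ln M+\varepsilon(x)$. Along a subsequence, dominated convergence gives

$$\mathcal D(V_k)\to\mathcal D(V),\qquad\int H_x^{V_k}\gamma(dx)\to\int H_x^V\gamma(dx)\le C .$$

The function $h$ associated with $V_k$ is bounded below by a positive constant and has bounded spatial derivatives. The force $-x+2\nabla\ln h_t$ therefore has the stated regularity, and Eq. (13) bounds its cost. A diagonal choice of $M$ and $k$ proves the claim for $d\in\{2,3\}$.

For general $d$, take products over the blocks. The costs add, and $\mathcal W_1$ is subadditive under products. $\square$
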